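# Increasing Stability for Bounded Potentials in Three Dimensions—A Sharp Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from the work of Kow and Wang [14] on the impedance-to-Neumann map at frequency $\kappa$, we ask how accurately this map determines the low Fourier modes of a potential that is merely bounded. We work in a smooth star-shaped domain of $\mathbb R^3$, with real potentials supported in a fixed compact subset and bounded by $M$, where $1\le M\le c\kappa$. If the data error $\delta$ is at least a fixed negative power of $\kappa$, then for large $\kappa$ the worst-case error in $H^{-s}$, $s>9/2$, has the exact order
$$\min\{M,\kappa\delta\}+M^2\kappa^{-2}\log\kappa .$$
The second term, logarithm included, is attained by a potential whose boundary map differs from the free one by less than any prescribed power of $1/\kappa$. For $\delta=\kappa^{-A}$ with $A>1$, the error therefore tends to zero if and only if $M=o(\kappa/\sqrt{\log\kappa})$.

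*2020 Mathematics Subject Classification.* 35R30, 35R25, 35P25.

*Key words and phrases.* increasing stability, impedance-to-Neumann map, bounded potentials, trace formula, almost transparent potentials.

## 1. Introduction

This paper concerns the recovery of a rough potential from boundary measurements at one high frequency $\kappa\ge2$. Let $D\subset B_R\subset\mathbb R^3$ be a smooth domain whose outer normal satisfies $x\cdot\nu\ge c_0>0$, and consider
$$\begin{cases}(\Delta+\kappa^2+q)u=-F&\text{in }D,\\ \partial_\nu u-i\kappa u=g&\text{on }\partial D.\end{cases}\tag{1.1}$$
Fix a nonempty open set $D_0\Subset D$. We write $\mathcal Q(M)$ for the set of real functions supported in $\overline{D_0}$ with $\|q\|_{L^\infty}\le M$. For this class, the standing assumption of Kow and Wang [14, (1.3)] reads
$$M\le\min\{\kappa/(4R),\ \kappa^2/6\}.\tag{1.2}$$
Under (1.2), they show [14, Theorems B.3 and B.5] that (1.1) has a unique solution and that
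$$\|\nabla u\|_{L^2(D)}+\kappa\|u\|_{L^2(D)}+\|\partial_\nu u\|_{L^2(\partial D)}\le C(D)\big(\|F\|_{L^2(D)}+\|g\|_{L^2(\partial D)}\big).\tag{1.3}$$
Taking $F=0$ defines the *impedance-to-Neumann map* $\mathcal M_q:g\mapsto\partial_\nu u|_{\partial D}$.

### 1.1. Deterministic inverse problem

Condition (1.2) allows potentials of size comparable to $\kappa$ with no regularity. The stability estimate [14, Theorem 1.1] assumes much more, namely a fixed bound in $H^{2s}$. With $\mathcal E=\|\mathcal M_{q_1}-\mathcal M_{q_2}\|_{H^m(\partial D)\to L^2(\partial D)}<1/e$ and integers $s>m+3/2$, it states that
$$\|q_1-q_2\|_{H^{-s}(\mathbb R^3)}\le C\kappa^{m+3}\mathcal E+C\big(\kappa+\log\tfrac1{\mathcal E}\big)^{-(s-3/2)}.\tag{1.4}$$
We determine what remains of (1.4) when only the size of the potential is restricted. Write $\hat f(\eta)=\int e^{-ix\cdot\eta}f\,dx$ and $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$.

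**Theorem 1.1.** *There is $c_1=c_1(D)>0$ with the following property. Let $m\ge0$ be an integer, $1\le M\le c_1\kappa$ and $q_1,q_2\in\mathcal Q(M)$. Then*
$$|\hat q_1(\eta)-\hat q_2(\eta)|\le C\langle\eta\rangle^3\Big(\kappa^{m+1}\mathcal E+\frac{M^2\log\kappa}{\kappa^2}\Big)\quad\text{for all }\eta\in\mathbb R^3,\tag{1.5}$$
*where $C=C(D,D_0,m)$.*

We always take $c_1\le\min\{1/(4R),1/3\}$, so that (1.2) holds. The next theorem shows that the last term of (1.5) cannot be reduced, whatever power of $\kappa$ is placed in front of $\mathcal E$.

**Theorem 1.2.** *Let $A>0$ and let $\alpha\ge0$ be an integer. If $\kappa\ge\kappa_0(D,D_0,A,\alpha)$ and $\kappa^{-A}\le M\le c_1\kappa$, there is $q\in\mathcal Q(M)\cap C_c^\infty(D_0)$ with $\|q\|_{H^\alpha}\le C_\alpha M\kappa^\alpha$ such that*
$$\|\mathcal M_q-\mathcal M_0\|_{L^2(\partial D)\to L^2(\partial D)}\le\kappa^{-A},\qquad\Big|\int q\,dx\Big|\ge c\,\frac{M^2\log\kappa}{\kappa^2}.$$
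*Here $c>0$ depends only on $D_0$, and $C_\alpha$ only on $D_0$ and $\alpha$.*

Together the theorems identify the modulus of continuity
$$\omega_s(\kappa,M,\delta)=\sup\big\{\|q_1-q_2\|_{H^{-s}(\mathbb R^3)}:\ q_1,q_2\in\mathcal Q(M),\ \|\mathcal M_{q_1}-\mathcal M_{q_2}\|_{L^2\to L^2}\le\delta\big\}.$$

**Corollary 1.3.** *Let $s>9/2$ and $A>0$. For $\kappa\ge\kappa_0(D,D_0,A)$, $1\le M\le c_1\kappa$ and $\delta\ge\kappa^{-A}$,*
$$\omega_s(\kappa,M,\delta)\asymp\min\{M,\kappa\delta\}+\frac{M^2\log\kappa}{\kappa^2},$$
*with constants depending only on $D,D_0,s$. In particular, if $A>1$ and $M=M(\kappa)$ lies in this range, then $\omega_s(\kappa,M,\kappa^{-A})\to0$ as $\kappa\to\infty$ if and only if $M=o(\kappa/\sqrt{\log\kappa})$.*

*Remark 1.4.* Thus (1.2) alone does not give increasing stability, and it fails to do so by exactly a factor $\sqrt{\log\kappa}$. Unlike the remainder in (1.4), the floor $M^2\kappa^{-2}\log\kappa$ does not improve as $s$ grows. It is a nonlinear effect: for the linearized problem, the data give $\hat q(\eta)$ for $|\eta|\le2\kappa$ with no remainder. We treat only dimension three and, in the lower bounds, data errors of polynomial size. The exponent $9/2$ is not claimed to be optimal.

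We now place these results among earlier ones. Increasing stability for potentials under a priori smoothness assumptions is proved in [8, 9, 10, 14]. The stable recovery of low Fourier modes is also the theme of [2] and of the recent preprint [16]. For bounded potentials, the classical Born approximation (see the survey [19]) leaves a remainder $O(M^2/\kappa)$, which tends to zero only for $M=o(\sqrt\kappa)$. Theorem 1.1 gains a factor $\kappa/\log\kappa$ over it.

The instability results [7, 13] follow Mandache [17] and separate two potentials in a strong norm, while [12] treats the linearized problem. They give no lower bound for a fixed Fourier mode. We know of no earlier determination of the floor.

Several ingredients of the proofs are borrowed. For Theorem 1.1 we use determinants of compressions of the scattering matrix. The full determinant is the object of the Birman–Krein formula [3]. Controlling a compression by two off-diagonal Hilbert–Schmidt blocks is the standard device in Szegő type theorems [15, 20], and our Fourier weight resembles that of [6].

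For Theorem 1.2 we use a radial grating whose frequency is slightly above $2\kappa$. Such oscillations act at second order as an effective potential, as is known from homogenization [4, 5]. The logarithm is the singularity at twice the wave number that underlies the Kohn anomaly [11]. We cancel the effect of the grating to any order by a slowly varying potential, whose integral is then large. Exactly transparent radial potentials, without compact support, go back to Newton [18].

### 1.2. Statistical inverse problem

In the model of [14] one observes $Y=\Re(\mathcal M_q-\mathcal M_0)+\varepsilon\mathbb W$. Here $\mathbb W$ is Gaussian white noise on the space $\mathbb H_p$ of real-linear, real-valued Hilbert–Schmidt operators $H^p(\partial D)\to L^2(\partial D)$. Let $\mathbb P^q_\varepsilon$ be the law of $Y$. For the choice $\kappa=\varepsilon^{-\theta}$ made in [14, Corollary 1.4], our example limits even the estimation of the single number $\int q$.

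**Corollary 1.5.** *Let $p>1$, $\theta>0$, $M>0$ and $\kappa=\varepsilon^{-\theta}$, and let $\alpha\ge2$ be an integer. There is $c>0$ such that*
$$\liminf_{\varepsilon\to0}\ \inf_{\hat I}\ \sup_q\ \mathbb P_\varepsilon^q\Big(\Big|\hat I(Y)-\int q\Big|\ge c\kappa^{-2\alpha-2}\log\kappa\Big)\ge\frac12 .$$
*The infimum is over all estimators, and the supremum is over real $q\in C_c^\infty(D_0)$ with $\|q\|_{H^\alpha}\le M$.*

For these Sobolev classes we prove only the lower bound.

### 1.3. Organization of the paper

Section 2 contains the trace estimates, which are used in Section 3 to prove Theorem 1.1. Section 4 constructs the example, independently of Sections 2 and 3, and then derives the corollaries.

## 2. Trace estimates in terms of Hilbert–Schmidt norms

In Sections 2 and 3 we put $\tau=M/\kappa\le c_1$ and $\varrho=2R+1$. The function $q$ is supported in $B_\varrho$ and satisfies $|q|\le M$. All constants raised to the power $k$ depend only on $\varrho$, and $c_1$ is taken so small that the resulting geometric series converge.

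Let $G_\pm$ be convolution with $e^{\pm i\kappa|x|}/(4\pi|x|)$. The operator $\langle x\rangle^{-2}G_\pm\langle x\rangle^{-2}$ on $L^2(\mathbb R^3)$ has norm at most $C/\kappa$ by Agmon's estimate [1]. Its kernel shows that its Hilbert–Schmidt norm is at most $C$. Hence, for $k\ge2$ and any rotation $U$ about the origin,
$$|\operatorname{tr}(UG_\pm f_1\cdots G_\pm f_k)|\le C^k\kappa^{2-k}\prod_{j=1}^k\|\langle x\rangle^4f_j\|_{L^\infty},\tag{2.1}$$
where the trace is taken after conjugation by $\langle x\rangle^{-2}$. Our aim is to gain almost a full power of $\kappa$ over (2.1).

Fix an even $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-4\varrho,4\varrho]$. Let $\Gamma_\pm$ be convolution with $\chi(|x|)e^{\pm i\kappa|x|}/(4\pi|x|)$, and let $\sigma=\Gamma_+-\Gamma_-$. Between functions supported in $B_{2\varrho}$, the operators $G_\pm$ and $\Gamma_\pm$ are interchangeable. The symbols are
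$$\Gamma_\pm(\xi)=\int_0^\infty\chi(r)e^{\pm i\kappa r}\frac{\sin(r|\xi|)}{|\xi|}\,dr,\qquad\sigma(\xi)=\frac{i}{2|\xi|}\big(\hat\chi(|\xi|-\kappa)-\hat\chi(|\xi|+\kappa)\big).$$
Integration by parts and the rapid decay of $\hat\chi$ give
$$|\Gamma_\pm|\le Cw,\qquad|\sigma|\le C\kappa w^2,\qquad w(\xi):=\frac1{(\kappa+|\xi|)(1+||\xi|-\kappa|)}\le\frac1\kappa.\tag{2.2}$$
We identify $w$ with its Fourier multiplier and set
$$\mathcal N(V)=\|wVw^{1/2}\|_{\rm HS}+\|w^{1/2}Vw\|_{\rm HS}.$$

**Lemma 2.1.** *Multiplication by $f\in L^2\cap L^\infty$ satisfies $\mathcal N(f)^2\le C\kappa^{-1}\log\kappa\,\|f\|_{H^{-1/2}}^2$.*

*Proof.* Each of the two squared norms equals $(2\pi)^{-6}\int|\hat f|^2W\,d\eta$, where $W=w^2*w$. In bipolar coordinates,
$$W(\eta)=\frac{2\pi}{|\eta|}\int_0^\infty a\,w(a)^2\int_{|a-|\eta||}^{a+|\eta|}b\,w(b)\,db\,da .$$
We have $bw(b)\le(1+|b-\kappa|)^{-1}$, and the inner interval has length $2\min\{a,|\eta|\}$. So the inner integral is at most $2\min\{|\eta|,\log(1+a)\}$. Since $\int_0^\infty aw(a)^2\log(2+a)\,da\le C\kappa^{-1}\log\kappa$, we get $W(\eta)\le C\kappa^{-1}\langle\eta\rangle^{-1}\log\kappa$. □

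Call an operator a *propagator* if it has the form $wB$, where $B$ commutes with $w$ and $\|B\|\le C$. Call it *on-shell* if it has the form $\kappa w^2B$ with such a $B$. By (2.2), $\Gamma_\pm$ are propagators and $\sigma$ is on-shell.

**Lemma 2.2.** *Let $k\ge2$ and let $K_1,\dots,K_k$ be propagators, at least one of them on-shell. Suppose that $\|V_j\|\le CM$ and that $w^{1/2}V_jw^{1/2}$ is Hilbert–Schmidt for each $j$. Then, for any $j\ne l$,*
$$|\operatorname{tr}(K_1V_1\cdots K_kV_k)|\le C^k\kappa\tau^{k-2}\mathcal N(V_j)\mathcal N(V_l).$$

*Proof.* Removing $V_j$ and $V_l$ cuts the cyclic product into two arcs. Since $\|w\|\le1/\kappa$, an arc with $n$ propagators equals $w^{1/2}Bw^{1/2}$ with $\|B\|\le C^n\tau^{n-1}$. If $n\ge2$, or if its only propagator is on-shell, it also equals $wB'w$ with $\|B'\|\le C^n\kappa\tau^{n-1}$.

At least one arc has the second form. Up to exchanging $j$ and $l$, the trace is therefore $\operatorname{tr}(B'\,wV_jw^{1/2}\,B\,w^{1/2}V_lw)$, and the Cauchy–Schwarz inequality applies. □

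This handles products with two factors of high frequency. The other products are small because of cancellation.

**Lemma 2.3.** *Let $n\ge1$ and $0<r\le\kappa/4$. Let $f_1,\dots,f_n$ be Schwartz functions with Fourier support in $\{|\eta|\le r/(10n)\}$. The kernels $K_\pm$ of $G_\pm f_1G_\pm\cdots f_nG_\pm$ satisfy*
$$|K_+(x,y)-K_-(x,y)|\le C\kappa e^{r|x-y|}\prod_{j=1}^n\frac{2\|f_j\|_{L^\infty}}{\kappa r}.$$

*Proof.* First replace $G_\pm$ by $(-\Delta-z)^{-1}$ with $z$ nonreal. The kernel is then
$$(2\pi)^{-3}\int_{S^2}\int_0^\infty e^{i\rho\omega\cdot(x-y)}\,(\mathcal Rf_1\mathcal R\cdots f_n\mathcal R1)(x)\,\rho^2\,d\rho\,d\omega,\tag{2.3}$$
where $\mathcal R=(\rho^2-z-2i\rho\,\omega\cdot\nabla-\Delta)^{-1}$.

By Fourier inversion, the integrand is a superposition of products of factors $(\rho^2+2\rho\,\omega\cdot\zeta+|\zeta|^2-z)^{-1}$ with $\zeta\in\mathbb R^3$, $|\zeta|\le r/10$. For $z$ near $\kappa^2$, each factor has just one pole with $\Re\rho\ge0$, namely
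$$\rho=-\omega\cdot\zeta+\big(z-|\zeta|^2+(\omega\cdot\zeta)^2\big)^{1/2}.$$
It lies in $|\rho-\kappa|<r/2$, on the same side of the real axis as $z$. Replace the segment $[\kappa-r,\kappa+r]$ by the semicircle on the other side, let $z\to\kappa^2\pm i0$, and subtract. We find that $K_+-K_-$ is given by (2.3) with $z=\kappa^2$ and with $\rho$ running over the circle $|\rho-\kappa|=r$.

On this circle $|\rho^2-\kappa^2|\ge\kappa r$. Every function to which $\mathcal R$ is applied has Fourier support in $\{|\eta|\le r/10\}$. On such functions, Bernstein's inequality bounds the $L^\infty$ operator norm of $2i\rho\,\omega\cdot\nabla+\Delta$ by $\kappa r/2$. Thus $\mathcal R$ has norm at most $2/(\kappa r)$, and integration over the circle gives the claim. □

Write $x=(x',x_3)$ and $L=-i(x_1\partial_2-x_2\partial_1)$. Given $0\le t\le\kappa$, define $\vartheta\in[0,\pi/3]$ and $U$ by
$$2\kappa\sin(\vartheta/2)=t,\qquad U=e^{i\vartheta L}.\tag{2.4}$$
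The rotation $U$ moves the point $x$ by the distance $t|x'|/\kappa$.

**Lemma 2.4.** *For $k\ge2$, the number $Z_k=\operatorname{tr}\big(U[(\Gamma_+q)^k-(\Gamma_-q)^k]\big)$ satisfies*
$$|Z_k|\le C^k\tau^{k-2}(1+t)M^2\kappa^{-1}\log\kappa .$$

*Proof.* Put $r=\kappa/(4+4t)\ge1/8$ and $\Lambda=r/(10k)$. It is enough to prove
$$|Z_k|\le C^k\tau^{k-2}M^2\Lambda^{-1}\log\kappa.\tag{2.5}$$
For $\Lambda<1$ this follows from (2.1), so let $\Lambda\ge1$.

Take $\hat\phi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and set
$$q_\Lambda=\Lambda^3\phi(\Lambda\,\cdot)*q,\qquad q'=1_{B_{2\varrho}}q_\Lambda,\qquad q''=q-q'.$$
Since $\phi$ decays rapidly and $q-q_\Lambda$ has no frequencies below $\Lambda/2$,
$$|q_\Lambda|\le CM\langle x\rangle^{-4},\qquad|q_\Lambda-q'|\le CM\Lambda^{-1}\langle x\rangle^{-4},\qquad\|q''\|_{H^{-1/2}}^2\le CM^2/\Lambda .$$
Substitute $q=q'+q''$ and expand $Z_k$ into $2^k$ terms.

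Suppose a term contains $q''$ at least twice. Telescoping the difference between the $\Gamma_+$ product and the $\Gamma_-$ product gives $k$ products, each containing $\sigma$. We absorb $U$ into a propagator. Lemmas 2.1 and 2.2 then give the bound (2.5) for this term.

In each of the other $k+1$ terms, replace $\Gamma_\pm$ by $G_\pm$ and move $q''$, if present, cyclically to the last place. The operator $U$ commutes with $G_\pm$, and passing it across a function rotates that function. So the term equals
$$\operatorname{tr}\big(U[G_+f_1\cdots G_+f_k-G_-f_1\cdots G_-f_k]\big),$$
where $f_1,\dots,f_{k-1}$ are rotations of $q'$ and $f_k\in\{q',q''\}$.

By (2.1), replacing $f_1,\dots,f_{k-1}$ by the same rotations of $q_\Lambda$ costs at most $C^k\tau^{k-2}M^2/\Lambda$. The resulting trace is $\int(K_+-K_-)(\tilde x,x)f_k(x)\,dx$, where $\tilde x$ is the rotated point and $K_\pm$ are as in Lemma 2.3. On the support of $f_k$ we have $r|\tilde x-x|\le\varrho$. Hence this integral is at most
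$$C^k\kappa M\Big(\frac M{\kappa r}\Big)^{k-1}\le C^k\tau^{k-2}\frac{M^2}r,$$
which proves (2.5). □

## 3. Stability estimate for bounded potentials

We use any Euclidean coordinates in which $D\subset B_\varrho$. Let $P$ be a spectral projection of $L$. It acts on $L^2(\mathbb R^3)$, $L^2(B_\varrho)$ and $L^2(S^2)$, and it commutes with $w$, $\Gamma_\pm$ and $G_\pm$. Define
$$E:L^2(S^2)\to L^2(B_\varrho),\qquad Ef(x)=\int_{S^2}e^{i\kappa\theta\cdot x}f(\theta)\,d\theta .$$
Then $EP=PE$, and on $L^2(B_\varrho)$ we have
$$G_+-G_-=c_\kappa EE^*,\qquad c_\kappa=\frac{i\kappa}{8\pi^2}.$$
In particular $G_+-G_-$ is of trace class and $\|E\|\le C/\kappa$. With traces taken on $L^2(B_\varrho)$, put
$$G_P=G_+-P(G_+-G_-),\qquad X_k(P)=\operatorname{tr}\big[(G_+q)^k-(G_Pq)^k\big],\qquad\Phi_P(q)=\sum_{k\ge1}\frac{X_k(P)}k .$$
We first show that $\Phi_P$ is stably determined by the boundary data.

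**Lemma 3.1.** *Under the assumptions of Theorem 1.1,*
$$|\Phi_P(q_1)-\Phi_P(q_2)|\le C(D,D_0,m)\,\kappa^{m+2}\mathcal E .$$

*Proof.* Let $T_q=E^*q(I-G_+q)^{-1}E$, so that $\|c_\kappa T_q\|\le C\tau\le1/2$. For $0\le\lambda\le1$, put $G^\lambda=G_+-\lambda c_\kappa EPE^*$. The resolvent identity gives
$$E^*q(I-G^\lambda q)^{-1}E=T_q(I+\lambda c_\kappa PT_q)^{-1}.$$
Replace $G_P$ by $G^\lambda$ in the series for $\Phi_P$ and differentiate in $\lambda$. This yields
$$\Phi_P(q)=\int_0^1\operatorname{tr}\big(c_\kappa PT_q(I+\lambda c_\kappa PT_q)^{-1}\big)\,d\lambda=\operatorname{tr}\log(I+c_\kappa PT_q).$$
Therefore $|\Phi_P(q_1)-\Phi_P(q_2)|\le C\kappa\|T_{q_1}-T_{q_2}\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the trace norm.

Let $u^j_\theta=(I-G_+q_j)^{-1}e^{i\kappa\theta\cdot x}$ and $g_\theta^j=(\partial_\nu-i\kappa)u^j_\theta|_{\partial D}$. By the resolvent identity, Green's formula and the symmetry of $\mathcal M_{q_2}$ [14, Lemma A.1], the kernel of $T_{q_1}-T_{q_2}$ at $(\omega,\theta)$ is
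$$\int_D(q_1-q_2)u^1_\theta u^2_{-\omega}\,dx=\frac1{i\kappa}\int_{\partial D}\big((\mathcal M_{q_1}-\mathcal M_{q_2})g^1_\theta\big)\,g^2_{-\omega}\,dS.\tag{3.1}$$
This places $\mathcal M_{q_1}-\mathcal M_{q_2}$ between two Hilbert–Schmidt operators, so
$$\|T_{q_1}-T_{q_2}\|_{\rm tr}\le\frac{\mathcal E}\kappa\Big(\int_{S^2}\|g^1_\theta\|^2_{H^m(\partial D)}d\theta\Big)^{1/2}\Big(\int_{S^2}\|g^2_\theta\|^2_{L^2(\partial D)}d\theta\Big)^{1/2}.$$

Fix $x\in\partial D$ and a multi-index $\beta$. Then $\partial^\beta(u^j_\theta-e^{i\kappa\theta\cdot x})(x)$ is the integral of $u^j_\theta(y)$ against $q_j(y)\partial_x^\beta G_+(x-y)$. The latter function has $L^2$ norm at most $CM\kappa^{|\beta|}$, because $D_0\Subset D$. Since $\|(I-G_+q_j)^{-1}E\|\le C/\kappa$, duality gives
$$\int_{S^2}|\partial^\beta u_\theta^j(x)|^2\,d\theta\le C\kappa^{2|\beta|}.$$
Hence $\|T_{q_1}-T_{q_2}\|_{\rm tr}\le C\kappa^{m+1}\mathcal E$. □

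Next we show that an average of the $\Phi_P$ is almost linear in $q$. With $t$ and $\vartheta$ as in (2.4), let $P_\varphi$ be the projection onto the eigenspaces $L=n$ with $\cos(\vartheta n-\varphi)>0$. Evaluating on each eigenspace gives
$$\int_0^{2\pi}e^{i\varphi}P_\varphi\,d\varphi=2U.\tag{3.2}$$

**Lemma 3.2.** *For $0\le t\le\kappa$, with $\operatorname{sinc}y=\sin y/y$,*
$$\Big|\frac\pi{i\kappa}\int_0^{2\pi}e^{i\varphi}\Phi_{P_\varphi}(q)\,d\varphi-\int q(x)\operatorname{sinc}(t|x'|)\,dx\Big|\le C(1+t)\frac{M^2\log\kappa}{\kappa^2}.$$

*Proof.* The kernel of $G_+-G_-$ is $\frac{i\kappa}{2\pi}\operatorname{sinc}(\kappa|x-y|)$. By (3.2), the term $k=1$ contributes exactly $\int q\operatorname{sinc}(t|x'|)\,dx$.

Let $k\ge2$. We may compute $X_k(P)$ on $L^2(\mathbb R^3)$, with $\Gamma_\pm$ in place of $G_\pm$. We compare it with
$$Y_k(P)=\operatorname{tr}\big(P[(\Gamma_+q)^k-(\Gamma_-q)^k]\big).$$
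Split the operator $q$ as $q^\flat+q^\sharp$, where $q^\flat=PqP+P^\perp qP^\perp$, and expand both traces. All propagators commute with $P$. Hence the terms without $q^\sharp$ are equal in $X_k$ and $Y_k$, and the terms with exactly one $q^\sharp$ have trace zero. In the other terms, telescoping produces a factor $P\sigma$ or $\sigma$. Lemma 2.2 gives
$$|X_k(P)-Y_k(P)|\le C^k\kappa\tau^{k-2}\mathcal N(q^\sharp)^2.\tag{3.3}$$

Now take $P=P_\varphi$ and write $q=\sum_lq^{(l)}$ with $Lq^{(l)}=lq^{(l)}$. The block of $q$ from $L=n$ to $L=n+l$ is multiplication by $q^{(l)}$. It belongs to $q^\sharp$ when $P_\varphi$ selects exactly one of $n$ and $n+l$. The set of such $\varphi$ has measure at most $2\vartheta|l|$. Different blocks are orthogonal, so Lemma 2.1 yields
$$\int_0^{2\pi}\mathcal N(q^\sharp)^2\,d\varphi\le C\vartheta\,\frac{\log\kappa}\kappa\sum_l|l|\,\|q^{(l)}\|^2_{H^{-1/2}}.$$
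The $q^{(l)}$ are orthogonal in both $L^2$ and $H^{-1}$, and $q$ has compact support. Thus
$$\sum_l|l|\,\|q^{(l)}\|^2_{H^{-1/2}}\le\sum_l\|Lq^{(l)}\|_{H^{-1}}\|q^{(l)}\|_{L^2}\le\|Lq\|_{H^{-1}}\|q\|_{L^2}\le CM^2 .$$

We have $\vartheta\le2t/\kappa$, and $\int_0^{2\pi} e^{i\varphi}Y_k(P_\varphi)\,d\varphi=2Z_k$ by (3.2). So (3.3) and Lemma 2.4 give
$$\Big|\int_0^{2\pi}e^{i\varphi}X_k(P_\varphi)\,d\varphi\Big|\le C^k\tau^{k-2}(1+t)M^2\kappa^{-1}\log\kappa .$$
Summing over $k\ge2$ finishes the proof. □

*Proof of Theorem 1.1.* Put $h=q_1-q_2$ and $\Theta=\kappa^{m+1}\mathcal E+M^2\kappa^{-2}\log\kappa$. Given $\eta$, rotate coordinates so that $\eta=(\eta',0)$. For $|y'|\le R+1$, apply Lemmas 3.1 and 3.2 with the origin moved to $(y',0)$. This gives
$$\Big|\int h(x)\operatorname{sinc}(t|x'-y'|)\,dx\Big|\le C(1+t)\Theta\tag{3.4}$$
for $t\le\kappa$. For $t>\kappa$ the left side is at most $CM/t\le CtM/\kappa^2$. Since $M\ge1$, (3.4) holds for all $t\ge0$.

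Fix a nonzero even $f\in C_c^\infty((-1,1))$ with $f\ge0$. Taking the sine transform of $rf(r)$, we can write $f(r)=\int_0^\infty\tilde f(v)\operatorname{sinc}(vr)\,dv$ with $\tilde f$ rapidly decreasing. Let $\Lambda=\langle\eta\rangle$ and
$$J(y')=\int h(x)f(\Lambda|x'-y'|)\,dx .$$
This function vanishes for $|y'|>R+1$, and $|J|\le C\Lambda\Theta$ by (3.4). Finally,
$$\hat J(\eta')=\Lambda^{-2}\hat h(\eta)\int_{\mathbb R^2}f(|z|)\cos(z\cdot\eta'/\Lambda)\,dz .$$
The last integral is bounded below by a positive constant, because $|z\cdot\eta'/\Lambda|\le1$ on its support. This proves (1.5). □

## 4. Almost transparent potentials

We now write $r=|x|$. A function is called *axial* if it is invariant under rotations about the $x_1$-axis. The following lemma lets us solve a transport equation with compact support at the price of a radial potential.

**Lemma 4.1.** *Let $F$ be smooth, axial and supported in $\overline{B_1}$. Then $F=V+\partial_1b$, where $V$ is radial, $b$ is axial, both are smooth and supported in $\overline{B_1}$, and*
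$$\|V\|_{C^n}+\|b\|_{C^n}\le C_n\|F\|_{C^{n+4}}\quad\text{for all }n\ge0.$$

*Proof.* The function $H(y)=\iint F(x_1,y,x_3)\,dx_1dx_3$ is smooth, even and supported in $[-1,1]$. Put $V=-H'(r)/(2\pi r)$. The integral of $V$ over any plane at distance $|y|$ from the origin is $H(y)$. Hence $\hat V(\eta)=\hat H(|\eta|)$, which gives the bound on $V$.

Since $F$ is axial, $\hat V=\hat F$ on the plane $\eta_1=0$. So $F-V$ has integral zero on every line parallel to the $x_1$-axis. Take $b=\int_{-\infty}^{x_1}(F-V)$. It is supported in $\overline{B_1}$ by convexity. □

Fix a nonzero $a\in C_c^\infty((1/2,1))$ with $0\le a\le1$, and put
$$\gamma=1/40,\qquad N=2\kappa+\kappa^{1-\gamma}.$$

**Lemma 4.2.** *Let $A>0$, let $\kappa$ be large depending on $A$, and let $0<\mu\le\kappa$. There are a smooth real radial $V$ and a smooth axial $u$, with $V$ and $u-e^{i\kappa x_1}$ supported in $\overline{B_1}$, such that $q=2\mu a(r)\cos(Nr)+V$ satisfies*
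$$\|(\Delta+\kappa^2+q)u\|_{L^2}\le\kappa^{-A}.\tag{4.1}$$
*Moreover, $\|V\|_{C^n}\le C_{A,n}\mu^2\kappa^{-2+(5+n)\gamma}$ for all $n\ge0$, and*
$$\int V\,dx=-\frac{2\pi\mu^2}{\kappa N}\log\frac{N+2\kappa}{N-2\kappa}\int_0^1a(r)^2r^2\,dr+O_A(\mu^2\kappa^{-9/4}).\tag{4.2}$$

*Proof.* We first allow $V$ to be complex. Write $f\in S(z)$ if $f$ is smooth, axial, supported in $\overline{B_1}$ and satisfies $\|f\|_{C^n}\le C_nz\kappa^{n\gamma}$ for every $n$. The constants are independent of $\kappa$ and $\mu$, but may depend on the number of iterations below.

*Step 1: the ansatz.* Let $\phi_j=\kappa x_1+jNr$. We seek $u$ as a finite sum $\sum_{j\in\mathbb Z}b_je^{i\phi_j}$, where $b_j$ is supported in the shell $\operatorname{supp}a(r)$ for $j\ne0$. Then $(\Delta+\kappa^2+q)u=\sum_jF_je^{i\phi_j}$, with
$$F_j=(\mathcal L_j-\lambda_j+V)b_j+\mu a(b_{j-1}+b_{j+1}),$$
$$\mathcal L_j=2i\nabla\phi_j\cdot\nabla+i\Delta\phi_j+\Delta,\qquad\lambda_j=jN(jN+2\kappa x_1/r).$$
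In particular $\lambda_0=0$ and $\mathcal L_0=2i\kappa\partial_1+\Delta$.

For $j\ne0$, the function $F_j$ is supported in the shell. There $\lambda_j\ge N(N-2\kappa)\ge\kappa^{2-\gamma}$, and the derivatives of $\lambda_j$ are $O(\kappa^2)$. On functions supported in the shell, division by $\lambda_j$ therefore maps $S(z)$ to $S(z\kappa^{-2+\gamma})$, and $\mathcal L_j$ maps $S(z)$ to $S(z\kappa^{1+\gamma})$.

Put
$$z_0=\mu^2\kappa^{-2+\gamma}\le\kappa^\gamma,\qquad y=\kappa^{3/2}/\mu\ge\kappa^{1/2}.$$
We shall maintain the following conditions, with decreasing values of $z\le z_0$:
$$V\in S(z_0\kappa^{4\gamma}),\quad b_j-\delta_{j0}\in S(\kappa^{-1+5\gamma}),\quad F_0\in S(z),\quad F_j\in S(yz)\ \ (j\ne0).\tag{4.3}$$
Start with $V=0$, $b_0=1$, $b_{\pm1}=\mu a/\lambda_{\pm1}$ and all other $b_j=0$. Then $F_{\pm1}\in S(\mu\kappa^{-1+2\gamma})$, $F_{\pm2}\in S(z_0)$, and
$$F_0=\frac{2\mu^2a(r)^2}{N^2-4\kappa^2x_1^2/r^2}.\tag{4.4}$$
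So (4.3) holds with $z=z_0$.

*Step 2: the iteration.* Assume (4.3). By Lemma 4.1, we can write $-F_0=\tilde V+2i\kappa\partial_1\tilde b_0$ with $\tilde V$ radial. For $j\ne0$, set $\tilde b_j=F_j/\lambda_j$. Then
$$\tilde V\in S(z\kappa^{4\gamma}),\qquad\tilde b_0\in S(z\kappa^{-1+4\gamma}),\qquad\tilde b_j\in S(yz\kappa^{-2+\gamma})\ \ (j\ne0).$$
Add these corrections to $V$ and $b_j$. The first two conditions in (4.3) persist, since $yz_0\le\kappa^{1/2+\gamma}$. In terms of the old $V$ and $b_j$, the new errors are
$$F_0^{\rm new}=\Delta\tilde b_0+(V+\tilde V)\tilde b_0+\tilde V(b_0-1)+\mu a(\tilde b_{-1}+\tilde b_1),$$
$$F_j^{\rm new}=\mathcal L_j\tilde b_j+(V+\tilde V)\tilde b_j+\tilde Vb_j+\mu a(\tilde b_{j-1}+\tilde b_{j+1})\qquad(j\ne0).$$

In $F_0^{\rm new}$, the first three terms lie in $S(z\kappa^{-1+9\gamma})$ and the last lies in $S(z\kappa^{-1/2+\gamma})$. In $F_j^{\rm new}$, the term $\mu a\tilde b_0$, if present, lies in $S(z\kappa^{4\gamma})\subset S(yz\kappa^{-1/2+4\gamma})$. All its other terms lie in $S(yz\kappa^{-1+2\gamma})$. Thus (4.3) holds with $z$ replaced by $z\kappa^{-1/3}$.

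After a number of iterations depending only on $A$, we obtain $|(\Delta+\kappa^2+q)u|\le C\kappa^{-A-2}$. Each iteration adds $-\int F_0$ to $\int V$. By (4.4), the first one contributes
$$-4\pi\mu^2\int_0^1a(r)^2r^2\,dr\int_{-1}^1\frac{dv}{N^2-4\kappa^2v^2},$$
which is the main term in (4.2). The others contribute $O(z_0\kappa^{-1/3})=O(\mu^2\kappa^{-9/4})$.

*Step 3: the potential can be taken real.* For $\theta\in S^2$, let $u_\theta$ be the rotation of $u$ that equals $e^{i\kappa\theta\cdot x}$ outside $B_1$. Since $q$ is radial, $u_\theta$ has the same error bound as $u$.

The integral $\int_{B_2}(\bar u_\omega\Delta u_\theta-u_\theta\Delta\bar u_\omega)$ depends only on the Cauchy data on $\partial B_2$. It therefore vanishes, as it does for plane waves. Hence
$$\int(\Im V)\,u_\theta\bar u_\omega\,dx=O(\kappa^{-A-2}).$$
By (4.3), $u_\theta\bar u_\omega=e^{i\kappa(\theta-\omega)\cdot x}+O(\kappa^{-1+5\gamma})$, so
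$$|\widehat{\Im V}(\eta)|\le C\kappa^{-1+5\gamma}\|\Im V\|_{L^2}+C\kappa^{-A-2}\qquad(|\eta|\le2\kappa).$$
We use this for $|\eta|\le\kappa^{2\gamma}$. The higher frequencies of $\Im V$ are smaller than any power of $1/\kappa$ in $L^2$, because $V\in S(\kappa^{5\gamma})$. Plancherel's theorem gives
$$\|\Im V\|_{L^2}\le C\kappa^{-1+8\gamma}\|\Im V\|_{L^2}+C\kappa^{-A-1}.$$
Thus $\|\Im V\|_{L^2}\le C\kappa^{-A-1}$. Replacing $V$ by $\Re V$ gives (4.1) and preserves the other conclusions. □

It remains to pass from plane waves to arbitrary impedance data.

**Lemma 4.3.** *Let $(\Delta+\kappa^2)v=0$ in $B_3$ and $\|v\|_{H^1(B_3)}\le1$. There is $f$ with $\|f\|_{L^\infty(S^2)}\le C\kappa$ such that, for every $A$,*
$$\Big|v(x)-\int_{S^2}e^{i\kappa\theta\cdot x}f(\theta)\,d\theta\Big|\le C_A\kappa^{-A}\quad\text{for }|x|\le1 .$$

*Proof.* Take $\zeta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. Then $\zeta v=G_+F$, where $F=-[\Delta,\zeta]v$ is supported in $2\le|y|\le3$ and $\|F\|_{L^2}\le C$.

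Choose a smooth $\beta$ equal to $1$ on $[1/2,1]$ and to $0$ on $[-1,-1/2]$. For $|x|\le1$ and $2\le|y|\le3$, the angle between $x-y$ and $-y$ is at most $\pi/6$. So $\theta\mapsto\beta(-\theta\cdot y/|y|)$ equals $1$ within the angle $\pi/6$ of $x-y$, and vanishes within that angle of $y-x$. Using polar coordinates about $x-y$ and integrating by parts repeatedly, we get
$$\frac{i\kappa}{8\pi^2}\int_{S^2}\beta(-\theta\cdot y/|y|)\,e^{i\kappa\theta\cdot(x-y)}\,d\theta=\frac{e^{i\kappa|x-y|}}{4\pi|x-y|}+O_A(\kappa^{-A}).$$
Multiply by $F(y)$ and integrate in $y$. □

*Proof of Theorem 1.2.* After a translation and a dilation by a factor at least one, we may assume that $\overline{B_3}\subset D_0$. This changes $\kappa$, $M$ and the constant in (1.3) by fixed factors, and keeps $M\le\kappa$.

Apply Lemma 4.2 with $\mu=M/3$ and with $A+2$ in place of $A$. For large $\kappa$, the bounds on $V$ give $\|q\|_{L^\infty}\le M$ and $\|q\|_{H^\alpha}\le C_\alpha M\kappa^\alpha$. The integral of the oscillating part of $q$ is $O(\mu\kappa^{-A-3})=O(\mu^2\kappa^{-3})$. Since $\log\frac{N+2\kappa}{N-2\kappa}\ge\gamma\log\kappa$, formula (4.2) gives the lower bound for $|\int q|$.

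Let $\|g\|_{L^2(\partial D)}=1$, and let $v$ solve (1.1) with zero potential and $F=0$. By (1.3), $\|v\|_{H^1}\le C$. Take $f$ from Lemma 4.3 and set
$$\tilde v=v+\int_{S^2}f(\theta)\big(u_\theta-e^{i\kappa\theta\cdot x}\big)\,d\theta .$$
Then $\tilde v=v$ near $\partial D$, and
$$(\Delta+\kappa^2+q)\tilde v=q\Big(v-\int_{S^2}f(\theta)e^{i\kappa\theta\cdot x}d\theta\Big)+\int_{S^2}f(\theta)\,(\Delta+\kappa^2+q)u_\theta\,d\theta .$$
The right side is $O(\kappa^{-A-1})$ in $L^2(D)$. Apply (1.3) to the difference between $\tilde v$ and the exact solution with potential $q$ and data $g$. It gives $\|(\mathcal M_q-\mathcal M_0)g\|_{L^2(\partial D)}\le C\kappa^{-A-1}$, which proves the theorem for large $\kappa$. □

*Proof of Corollary 1.3.* Integrating (1.5) with $m=0$ gives $\omega_s\le C(\kappa\delta+M^2\kappa^{-2}\log\kappa)$ for $s>9/2$. Trivially $\omega_s\le CM$, and the upper bound follows.

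For $q$ supported in $D$ we have $|\int q|\le C_s\|q\|_{H^{-s}}$. So Theorem 1.2 gives $\omega_s\ge cM^2\kappa^{-2}\log\kappa$. The identity (3.1) holds for arbitrary solutions, and with (1.3) it yields $\|\mathcal M_q-\mathcal M_0\|_{L^2\to L^2}\le C\|q\|_{L^\infty}/\kappa$. Taking for $q$ a fixed bump function multiplied by $c\min\{M,\kappa\delta\}$, we get $\omega_s\ge c\min\{M,\kappa\delta\}$. □

*Proof of Corollary 1.5.* Apply Theorem 1.2 with $A>\max\{\alpha,1/\theta\}$ and with $M\kappa^{-\alpha}/C_\alpha$ in place of $M$. The resulting $q$ and the zero potential both lie in the class, and their integrals differ by at least $2c\kappa^{-2\alpha-2}\log\kappa$.

For $p>1$, the inclusion $H^p(\partial D)\subset L^2(\partial D)$ is Hilbert–Schmidt. Hence
$$\varepsilon^{-1}\|\Re(\mathcal M_q-\mathcal M_0)\|_{\mathbb H_p}\le C\varepsilon^{\theta A-1}\to0 .$$
So the total variation distance between the Gaussian laws $\mathbb P^q_\varepsilon$ and $\mathbb P_\varepsilon^0$ tends to zero. No value of $\hat I$ is at distance less than $c\kappa^{-2\alpha-2}\log\kappa$ from both integrals. The two error probabilities therefore sum to at least $1-o(1)$, uniformly in $\hat I$. □
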